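# Checking local optimality at degenerate points of the concave piecewise linear network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the concave piecewise linear network flow problem with $n$ nodes and $m$ arcs, Nie, Wang and Huang checked the local optimality of a nondegenerate vertex in $O(n(m-n))$ operations. We treat every feasible point. Suppose that the arcs whose flow is strictly between its bounds form $k$ components, of which $h$ contain an arc at a breakpoint. Given the one-sided slopes, local optimality can be decided in $O(m+k^3+2^hh^4)$ operations, which is $O(m)$ at a nondegenerate vertex. We also reduce the question deterministically to $2^{o(h)}$ asymmetric traveling salesman problems with $O(h\log\log h)$ cities each. Assuming the recent subexponential algorithm for that problem, this gives a randomized test with running time $O(m+k^3)+2^{o(h)}$.

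**Keywords:** concave piecewise linear; network flow problem; local optimality condition; degeneracy; sparsification

**Mathematics Subject Classification:** 90C26, 90C35, 90C46

## 1. Introduction

Economies of scale make transportation and production costs concave, and such costs are often modeled by piecewise linear functions. Let $G=(N,A)$ be a connected directed network with $n$ nodes, $m$ arcs, capacities $u_e>0$ and supplies $b_i$. The concave piecewise linear network flow problem (CPLNFP) is

$$
\begin{aligned}
\min\ & f(x)=\sum_{e\in A}f_e(x_e)\\
\text{s.t. }& \sum_{e\text{ leaves }i}x_e-\sum_{e\text{ enters }i}x_e=b_i\quad(i\in N),\\
&0\le x_e\le u_e\quad(e\in A),
\end{aligned}\tag{1.1}
$$

where each $f_e$ is continuous, concave and piecewise linear.

Local methods for (1.1), such as those of [2, 3], produce vertices whose local optimality must then be verified. An arc is *active* if its flow is at an interior breakpoint of its cost. With $m_1$ active arcs, the traditional test examines $2^{m_1}$ linear problems. Nie, Wang and Huang [1, Theorems 3 and 5] replaced it by a test with complexity $O(n(m-n))$ for nondegenerate vertices. They left the degenerate case open.

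The strongest earlier result we know for that case comes from shortest path theory. Each active arc creates a negative cycle of length two in the residual network, and one must decide whether any other negative cycle exists. Arkin and Papadimitriou [4] proved the corresponding problem for mixed graphs NP-hard. Király [5] solved the directed problem in $O(2^{k_0}n^4)$ time, where, in our terms, $k_0$ is the number of trees formed by the active arcs. He also applied this bound separately to the blocks of the strong components, which can be done with our bounds too.

Call an arc *free* if $0<x_e<u_e$. Let $k$ be the number of components of the graph on $N$ formed by the free arcs, and let $h$ be the number of components containing an active arc. Then $h\le k$ and $h\le k_0\le m_1$, and a vertex is nondegenerate exactly when $k=1$. For every feasible point we prove the following.

- Local optimality can be decided deterministically in $O(m+k^3+2^hh^4)$ operations (Theorem 2). Thus the bound of [1] becomes linear, and the exponential factor of [5] no longer multiplies the size of the network.
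- The question reduces to subexponentially many small instances of the asymmetric traveling salesman problem (ATSP) (Theorem 3). Assuming the ATSP algorithm of the preprint [6], a randomized test replaces $2^hh^4$ by $2^{O(h(\log\log h)^2/(\log h)^{1/8})}$ (Corollary 1).

The algorithm of [6] relies on the recent refutation of the Exponential Time Hypothesis (ETH). Appendix A shows that any $2^{o(h)}m^{O(1)}$ test would itself refute ETH. Appendix B gives a randomized test with exponential term $(2-\varepsilon)^{m_1}$, for a very small $\varepsilon>0$, that does not use [6].

The difficulty in reducing to ATSP is that the cost of crossing a component depends on both the entering and the leaving arc. Encoding this directly by Lemmas 4 and 6 takes $O(h\log h)$ cities, too many for [6] to improve on $2^h$. We therefore first reduce the number of arcs between components, in the spirit of the sparsification lemma of [8]. The preprint [7] on the traveling salesman problem also contains a sparsification algorithm, and we claim no priority for the idea of sparsifying weighted instances.

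Section 2 gives the background. Section 3 presents the condition, the two reduction strategies and the resulting tests.

## 2. Preliminaries

### 2.1. Basic concepts

Fix a feasible point $x$. Let $c_e^-$ and $c_e^+$ be the left and right slopes of $f_e$ at $x_e$. If $x_e$ is at a bound, both symbols denote the one slope that exists. Thus $c_e^+\le c_e^-$, with strict inequality exactly for active arcs. These slopes are assumed to be given. As in [1], arithmetic operations and comparisons have unit cost. Logarithms are to base 2.

A cost vector $c$ is *admissible* if $c_e^+\le c_e\le c_e^-$ for all $e$. For $e=(i,j)$, the residual network has an arc $i\to j$ of cost $c_e$ if $x_e<u_e$, and an arc $j\to i$ of cost $-c_e$ if $x_e>0$. The traditional condition [1, Theorem 1] takes the following form.

**Lemma 1.** *The point $x$ is locally optimal if and only if no admissible $c$ gives a negative cycle in the residual network.*

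*Proof.* For every feasible $x'$ near $x$,
$$f(x')-f(x)=\min\{c\cdot(x'-x): c\text{ admissible}\}.$$
Since the feasible set is convex, $x$ is locally optimal if and only if it minimizes every admissible linear cost. Now apply the negative cycle criterion for linear network flows [9]. □

Choose a spanning tree in each of the $k$ components of free arcs, and let $F$ be the resulting forest. Suppose that an active arc lies outside $F$. It closes a cycle of free arcs, and changing its admissible cost changes the cost of that cycle. Some admissible $c$ therefore makes one direction of the cycle negative, and $x$ is not locally optimal. In the definitions below we assume that $F$ contains every active arc.

Choose prices $p_i$ and lengths $\ell_e\ge0$ by
$$p_j-p_i=\frac{c_e^-+c_e^+}{2},\qquad \ell_e=\frac{c_e^--c_e^+}{2}\qquad(e=(i,j)\in F).$$
For nodes $a,b$ of one tree, $\ell(a,b)$ denotes the length of the undirected tree path between them.

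An arc $e=(i,j)\notin F$ has a single admissible cost $c_e$. If $x_e<u_e$, it gives a *link* $i\to j$ of weight $c_e+p_i-p_j$. If $x_e>0$, it gives a link $j\to i$ of the opposite weight. The tail, head and weight of a link $g$ are written $\alpha_g$, $\beta_g$ and $w_g$.

**Definition 1.** A *system* consists of disjoint trees with nonnegative edge lengths and of weighted links between their nodes. A *circuit* is a cyclic sequence of links $g_1,\dots,g_r$, $r\ge1$, such that $\beta_{g_i}$ and $\alpha_{g_{i+1}}$ lie in one tree $T_i$, and $T_1,\dots,T_r$ are distinct. Its weight is
$$\sum_{i=1}^r\big(w_{g_i}-\ell(\beta_{g_i},\alpha_{g_{i+1}})\big).\tag{2.1}$$
A system is *negative* if it has a circuit of negative weight. A *subsystem* is obtained by deleting links.

A link with both ends in one tree is a *loop*. It forms a circuit by itself and belongs to no other circuit.

A *shift* is a function $\pi$ on the nodes with $|\pi(a)-\pi(b)|\le\ell(a,b)$ within each tree. Put
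$$w_g^\pi=w_g-\pi(\alpha_g)+\pi(\beta_g).$$

**Property 1.** *A system is negative if and only if, for some shift $\pi$, the digraph obtained by contracting each tree has a closed walk of negative $w^\pi$-weight.*

*Proof.* For a circuit, $\sum_iw^\pi_{g_i}$ is at least (2.1), with equality if $\pi=\ell(\beta_{g_i},\cdot)$ on each $T_i$. A negative closed walk contains a negative simple cycle, and the simple cycles of the contracted digraph are the circuits. □

### 2.2. The asymmetric traveling salesman problem

An ATSP instance has $q$ cities and a real cost for each ordered pair of distinct cities. A *tour* is a directed Hamiltonian cycle. Assuming the counting algorithm behind the refutation of ETH, Wu, Reichman and Itty [6] prove the following statement.

**(T)** *A randomized algorithm finds an optimal tour of an ATSP instance with arbitrary real costs, with probability at least $2/3$, in time $2^{O(q\log\log q/(\log q)^{1/8})}$.*

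We use (T) only in Corollary 1. A *randomized test* will mean an algorithm that always accepts a locally optimal point and rejects any other feasible point with probability at least $2/3$.

## 3. The local optimality condition and its complexity

### 3.1. Local optimality condition for a feasible point

**Theorem 1.** *A feasible point $x$ is locally optimal if and only if $F$ contains every active arc and the system of $x$ has no negative circuit.*

*Proof.* The first requirement was shown to be necessary in Section 2.1. When it holds, the admissible vectors are exactly those given on $F$ by
$$c_e=p_j-p_i+\pi(i)-\pi(j),\qquad e=(i,j),$$
for a shift $\pi$. With respect to the prices $p-\pi$, both residual directions of each forest arc have reduced cost zero, and a link $g$ has reduced cost $w_g^\pi$. Apply Lemma 1 and Property 1. □

For $k=1$, the condition says that $w_g\ge\ell(\beta_g,\alpha_g)$ for every link. This is the extremal reduced cost condition of [1]. The fact that each tree need be visited only once is also central in [5]. Our main results concern the cost of checking the condition.

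**Theorem 2.** *The local optimality of a feasible point can be decided deterministically in $O(m+k^3+2^hh^4)$ operations.*

This bound is $O(m)$ at every nondegenerate vertex, and also whenever $k\le\log m-4\log\log m$.

**Theorem 3.** *There is a constant $K_0$ with the following property. Given a feasible point $x$ and an integer $K$ with $K_0\le K\le\sqrt h$, a deterministic algorithm using*
$$O(m+k^3)+2^{O(h(\log K)/K)}$$
*operations either finds that $x$ is not locally optimal or produces $2^{O(h(\log K)/K)}$ ATSP instances. Each instance has $O(h\log K)$ cities and a threshold. The point $x$ is locally optimal if and only if no instance has a tour cheaper than its threshold. All implied constants are absolute.*

**Corollary 1.** *Assuming (T), there is a randomized test for every feasible point with running time*
$$O(m+k^3)+2^{O\left(h(\log\log h)^2/(\log h)^{1/8}\right)}.$$

The proofs are completed in Section 3.4.

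### 3.2. A strategy to keep four links between two trees

In this subsection, trees are regarded as metric spaces whose edges are segments. For a link $g$ from $T$ to $T'\ne T$, define
$$\phi_g(y,z)=\ell(y,\alpha_g)-w_g+\ell(\beta_g,z),\qquad y\in T,\ z\in T'.$$
The terms of (2.1) that involve $g$ sum to $-\phi_g(y,z)$, where $y$ is the head of the preceding link and $z$ is the tail of the next one.

The next lemma is a rank argument of the kind used for representative families [10]. It uses the known description of tree distances as orders of magnitude of $2\times2$ determinants [11].

**Lemma 2.** *Among any five links $g_1,\dots,g_5$ from $T$ to $T'$, some $g_i$ satisfies $\phi_{g_i}\le\max_{j\ne i}\phi_{g_j}$ on all of $T\times T'$. Such a link can be found with $O(1)$ operations and distance queries.*

*Proof.* Suppose that there is no such link. For each $i$, choose $(y_i,z_i)$ with
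$$\phi_{g_i}(y_i,z_i)>\phi_{g_j}(y_i,z_i)\qquad(j\ne i).\tag{3.1}$$

Contract the edges of length zero in $T$, and subdivide edges so that the $y_i$ are nodes. Root the tree. Attach ten new leaves by edges of length one, one at each $y_i$ and one at each $\alpha_{g_j}$. Let $\delta(v)$ be the distance of $v$ from the root, and let $\delta(e)$ be that of the upper end of an edge $e$. Give the edges distinct real labels $\gamma_e$. For a large real $\lambda$, put
$$\xi_v=\sum_{e\text{ on the root path of }v}\gamma_e\lambda^{-2\delta(e)}.$$

If two distinct new leaves $v,v'$ have lowest common ancestor $o$, then $|\xi_v-\xi_{v'}|=\Theta(\lambda^{-2\delta(o)})$ as $\lambda\to\infty$. For the leaves $v$ at $y_i$ and $v'$ at $\alpha_{g_j}$, define
$$B_{ij}=\lambda^{\delta(v)+\delta(v')-2}(\xi_v-\xi_{v'}).$$
The matrix $B$ has rank at most two, and $|B_{ij}|=\Theta(\lambda^{\ell(y_i,\alpha_{g_j})})$. Construct $B'$ in the same way from $T'$, the $z_i$ and the $\beta_{g_j}$.

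The $5\times5$ matrix with entries $\lambda^{-w_{g_j}}B_{ij}B'_{ij}$ has rank at most four. Its $(i,j)$ entry has absolute value $\Theta(\lambda^{\phi_{g_j}(y_i,z_i)})$. By (3.1), it is strictly diagonally dominant for large $\lambda$, and hence nonsingular. This is a contradiction.

It remains to find the link. Projecting $y$ onto the subtree spanned by the five tails changes all five functions equally. That subtree is covered by four paths between tails. If $y$ lies on the path from $a$ to $b$, at distance $\theta$ from $a$, then for any tail $a'$,
$$\ell(y,a')=\ell(a,a')+\theta-\min\{2\theta,\ \ell(a,a')+\ell(a,b)-\ell(a',b)\}.$$
The same holds in $T'$. So the solvability of (3.1) for a given $i$ is decided by a bounded number of linear systems of bounded size in two unknowns. □

To *prune* a tree means to keep the subtree spanned by its link ends and to suppress the other nodes of degree two. If there are no link ends, one node is kept. Pruning preserves all circuit weights.

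**Lemma 3.** *In $O(m+k^3)$ operations, one can either find that $x$ is not locally optimal, or construct a system that is negative exactly when $x$ is not locally optimal. This system has $h$ trees, $O(h^2)$ nodes, no loops, and at most four links for each ordered pair of trees.*

*Proof.* Construct $F$, check that it contains every active arc, and compute the links. This takes $O(m)$ operations. After linear preprocessing, lowest common ancestors, and hence tree distances, are available in constant time [12].

Insert the links one at a time into a $k\times k$ table. A loop is tested: if its circuit is negative we stop, and otherwise we discard it. When a cell receives a fifth link, delete the link given by Lemma 2. In any circuit the deleted link can be replaced by one of the other four without increasing the weight. This stage costs $O(m+k^2)$.

Next let $T$ be a tree without active arcs, so that all its distances are zero. For each link $g$ entering $T$ and each link $g'$ leaving $T$, create a link $\alpha_g\to\beta_{g'}$ of weight $w_g+w_{g'}$. Then delete $T$ and its links. Every shift is constant on $T$, so Property 1 shows that the new system is negative exactly when the old one is. Insert the $O(k^2)$ new links as above.

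Eliminating all $k-h$ such trees costs $O(k^3)$. Finally, prune the remaining trees. □

### 3.3. A strategy to keep linearly many links

We first replace each tree by a few shifts. The next lemma is the embedding of tree metrics into $\ell_\infty$ of Linial, London and Rabinovich [13].

**Lemma 4.** *For a pruned tree with $d$ link ends, one can construct in polynomial time a nonempty family of $O(\log(d+2))$ shifts such that, for any nodes $a,b$, some member satisfies $\pi(b)-\pi(a)=\ell(a,b)$.*

*Proof.* The tree has at most $2d$ edges. With at most one edge, two shifts suffice. Otherwise, group the branches at a centroid $v$ into two subtrees, each containing at most two thirds of the edges.

Construct their families recursively and pad them to equal size. Normalize all members to vanish at $v$, and glue them in pairs. This handles $a,b$ in the same subtree. For the other pairs, add the function equal to $\ell(v,\cdot)$ on one subtree and $-\ell(v,\cdot)$ on the other, together with its negative. Each level of the recursion adds two shifts. □

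Consider a subsystem of the system in Lemma 3, and prune its trees. A *mode* is a pair $(T,\pi)$, with $\pi$ in the family of $T$. If there are at most $Dh$ links, where $D\ge2$, concavity of the logarithm shows that the number $M$ of modes satisfies
$$h\le M\le c_1h\log D\tag{3.2}$$
for an absolute constant $c_1$.

**Definition 2.** The *mode digraph* has the modes as vertices. Whenever some link goes from $T$ to $T'$, it has an arc $(T,\pi)\to(T',\pi')$ of weight
$$\min\{w_g-\pi(\alpha_g)+\pi'(\beta_g): g\text{ goes from }T\text{ to }T'\},$$
labeled by a minimizing link. A *packing* is a set of arcs that forms vertex-disjoint cycles and uses at most one mode of each tree.

The labels on a cycle of a packing form a circuit of no greater weight. Conversely, by Lemma 4, every circuit gives a one-cycle packing of no greater weight. Hence the system is negative if and only if some packing has negative weight.

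The next lemma rests on one observation: each part of an optimal packing is determined by its tails and heads. The proof describes a small superset of the packing by a short "fingerprint", as in the container method [14]. The extremal choice of the fingerprint is a reversed form of the one used for spread families [15].

**Lemma 5.** *Let $2\le K\le\sqrt h$, and suppose that a subsystem of the system in Lemma 3 has at most $2^Kh$ links. In $2^{O(h(\log K)/K)}$ operations, one can list subsystems of it, each with at most $c_0K^3h$ links, such that it is negative if and only if one of them is. Here $c_0$ is an absolute constant.*

*Proof.* Number the arcs of the mode digraph. Order sets of arcs by total weight, breaking ties by the sum of $2^i$ over their arc numbers $i$. This is a strict total order. It is preserved when the same disjoint set is added to both sides.

Call an arc set *efficient* if its tails are distinct, its heads are distinct, and it is first among all such sets with the same tails and the same heads. Every subset of an efficient set is efficient, since an improvement of the subset would improve the whole set.

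Let $I$ be the first packing in the order. An arc set with distinct tails and distinct heads, and with the same tails and heads as $I$, is again a packing. Hence $I$ and all its subsets are efficient.

Put
$$t=\lceil h/K\rceil,\qquad\Lambda=(3M/t)^2.$$
An efficient set is determined by its tails and heads. So the number of efficient sets with at most $t$ arcs is at most
$$\sum_{j\le t}\binom Mj^2\le(eM/t)^{2t}<\Lambda^t.\tag{3.3}$$
They can be generated in order of size, by adding one arc at a time and keeping the first candidate for each choice of tails and heads.

Let $\nu(P)$ be the number of efficient sets with exactly $t$ arcs that contain $P$. Whenever $\nu(P)>0$, define
$$C(P)=\{a:\ \nu(P\cup\{a\})\ge\nu(P)/\Lambda\}.$$
Since $\sum_a\nu(P\cup\{a\})=t\,\nu(P)$, we have $|C(P)|\le t\Lambda$. List all the sets $C(P)$, together with all efficient sets with fewer than $t$ arcs. By (3.3), the list has at most $(2^t+1)\Lambda^t$ members.

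We claim that some member contains $I$. This is clear if $|I|<t$. Otherwise, every $P\subseteq I$ with $|P|\le t$ has $\nu(P)\ge1$. Among these sets, choose $P$ to minimize
$$\nu(P)\Lambda^{|P|}.$$
The value is less than $\Lambda^t$ at $P=\emptyset$, and it equals $\Lambda^t$ when $|P|=t$. Therefore $|P|<t$. For each $a\in I\setminus P$, minimality now gives $\Lambda\,\nu(P\cup\{a\})\ge\nu(P)$. Also $P\subseteq C(P)$. Thus $I\subseteq C(P)$.

For each listed set, output the subsystem consisting of the links that label its arcs. If the given system is negative, then $I$ contains a negative cycle, so some output is negative. The converse holds because the outputs are subsystems.

By (3.2), $M\le c_1hK$. Each output therefore has at most
$$t\Lambda=9M^2/t\le9c_1^2K^3h$$
links. Moreover, $\Lambda=O(K^4)$ and $t\le2h/K$. The total work is $(2\Lambda)^{O(t)}h^{O(1)}$, which is $2^{O(h(\log K)/K)}$ because $K\le\sqrt h$. □

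### 3.4. Check the local optimality

The last ingredient uses the transformation of Noon and Bean [16].

**Lemma 6.** *From a mode digraph with $M$ modes on $h$ trees, one can construct in polynomial time $M$ ATSP instances, each with at most $M+h$ cities and a threshold. The system is negative if and only if some instance has a tour cheaper than its threshold.*

*Proof.* We construct one instance for each mode $\mu$. Delete the other modes of its tree. Split $\mu$ into a vertex $s$ carrying its outgoing arcs and a vertex $s'$ carrying its incoming arcs.

For each other tree $T$, add a dummy vertex $o_T$. Add arcs of weight zero from $s'$ to $s$, from $s'$ to each dummy, between all distinct dummies, and from each dummy to $s$. Form $h+1$ clusters: $\{s\}$, $\{s'\}$, and the modes of each other tree together with its dummy.

A cycle through exactly one vertex of every cluster goes from $s$ to $s'$ through modes, and returns at no cost through the dummies of the unused trees. So such a cycle of negative weight exists exactly when there is a negative one-cycle packing through $\mu$.

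Take these vertices as cities, and let $B$ be one plus the sum of the absolute values of all arc weights. Order each cluster cyclically, and write $v^-$ for the predecessor of $v$. Define the costs as follows.

- Within a cluster of size at least two, the move $v^-\to v$ costs zero.
- An arc $v\to v'$ of weight $w$ between clusters gives the move $v^-\to v'$ of cost $B+w$.
- Every other move costs $(h+1)B$.

The threshold is $(h+1)B$. All costs are nonnegative, so a tour below the threshold uses no move of the third kind. It also uses at most $h+1$ moves of the second kind, by the choice of $B$. It therefore enters each cluster exactly once, at some $v$, and leaves from $v^-$. Tours of this form correspond to cycles through one vertex of each cluster, and cost $(h+1)B$ plus the weight of the cycle. □

**Algorithm 1.** Check the local optimality of $x$.

1. Apply Lemma 3. Reject if it finds that $x$ is not locally optimal.
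2. For the deterministic test, search the resulting system for a negative circuit by dynamic programming.
3. For the ATSP test, instead apply Lemma 5 repeatedly, apply Lemma 6 to each final subsystem, and solve the resulting instances.
4. Reject if a negative circuit or a tour below its threshold is found. Otherwise accept.

*Proof of Theorem 2.* After step 1, number the $h$ trees and use subset dynamic programming as in [5, 17]. A state consists of a set $S$ of trees, a first link leaving the lowest numbered tree $T_0$ of $S$, and a last link. It stores the least weight of a chain of links that starts and ends as specified and enters exactly the trees of $S\setminus\{T_0\}$, each once. The weight of a chain is the sum of its link weights minus the distances between consecutive links.

There are $O(2^hh^3)$ states. Each can be extended, or closed by a link into $T_0$, in $O(h)$ ways. The change in weight depends only on the state and the new link. Hence the least circuit weight is found in $O(2^hh^4)$ operations. □

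*Proof of Theorem 3.* Choose $K_0\ge32$ so that $c_0K^3\le2^{K/2}$ for all $K\ge K_0$. After step 1 there are at most $4h^2$ links. Let $J\ge0$ be least with $2^JK\ge\log(4h)$. Since $h\ge1024$,
$$2^JK\le\max\{K,\,2\log(4h)\}\le\sqrt h.$$

Apply Lemma 5 with the parameters $2^JK,2^{J-1}K,\dots,K$ in turn, each time to all outputs of the preceding round. After a round with parameter $K'$, each subsystem has at most $2^{K'/2}h$ links, as the next round requires. The logarithm of the total work, and of the number of outputs, is
$$O\Big(\sum_{j\ge0}\frac{h\log(2^jK)}{2^jK}\Big)=O\Big(\frac{h\log K}{K}\Big).$$
Each final subsystem has at most $c_0K^3h$ links, and hence $O(h\log K)$ modes by (3.2). Apply Lemma 6 to each of them. □

*Proof of Corollary 1.* For bounded $h$, use Theorem 2. Otherwise take $K=\lceil\log h\rceil$ in Theorem 3. This gives $2^{O(h\log\log h/\log h)}$ instances with $O(h\log\log h)$ cities each. Running (T) once on each instance takes the stated time.

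Reject only after checking that a returned tour is below its threshold. Then a locally optimal point is never rejected. Any other point that passes step 1 has an instance on which rejection occurs with probability at least $2/3$. □

The particular rate in (T) is not essential. Taking $K$ to be a large constant shows that any $2^{o(q)}$ algorithm for ATSP with real costs gives a test in time $O(m+k^3+2^{\varepsilon h})$, for every fixed $\varepsilon>0$.

### 3.5. An example to illustrate Algorithm 1

**Example 1.** Consider the vertex of [1, Example 3]. Its free arcs are $(1,2)$, $(2,3)$, $(2,4)$, $(3,5)$ and $(5,6)$. Their lengths are $1,\ 0.5,\ 1.5,\ 1,\ 1$, and $p=(0,4,6.5,8.5,9.5,14.5)$.

The links $3\to1$, $3\to4$ and $6\to4$ have weights $2.5$, $2$ and $3$. The distances between their ends are $1.5$, $2$ and $4$. The circuit weights are therefore $1$, $0$ and $-1$, and the vertex is not locally optimal, in agreement with [1].

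Now lower the capacity of $(2,4)$ to $2$. The same flow is a degenerate vertex with $k=2$ and $h=1$. Node 4 forms its own tree, and there is a new link $4\to2$ of weight $-1.5$. Eliminating node 4 creates the loop $6\to2$ of weight $1.5$. Since $\ell(2,6)=2.5$, step 1 rejects this vertex too.

## 4. Conclusion

The condition of [1] extends to every feasible point, and it can be checked in linear time at nondegenerate and mildly degenerate vertices. After $O(m+k^3)$ operations, the remaining work depends only on the number $h$ of components containing an active arc. This work is $O(2^hh^4)$ deterministically, and subexponential in $h$ with randomization under (T). The subexponential bound is asymptotic, and we make no claim about its practical speed.

## Appendix

### A. Hardness at degenerate vertices

The following hardness is essentially that of [4]. We give a reduction that keeps track of $h$.

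**Proposition 1.** *Deciding the local optimality of a vertex is coNP-hard. A test running in time $2^{o(h)}m^{O(1)}$ refutes ETH, or its randomized version if the test is randomized.*

*Proof.* Take a 3-CNF formula with $v$ variables and $c$ clauses. Create one-node trees $z_0,\dots,z_{v+c}$. For each literal occurrence $o$, create a tree consisting of one edge $a_ob_o$ of length 2. Add links to form the following routes.

- For each value of variable $i$, a route from $z_{i-1}$ to $z_i$ crosses, from $a_o$ to $b_o$, every occurrence falsified by that value.
- For each occurrence $o$ in clause $j$, a route from $z_{v+j-1}$ to $z_{v+j}$ crosses from $b_o$ to $a_o$.

The weight of each link is the number of its ends in occurrence trees. Finally, add a link $z_{v+c}\to z_0$ of weight $-1$.

A visit to an occurrence tree contributes 0 to the circuit weight if it crosses the edge, and 2 otherwise. So a circuit is negative exactly when it uses the final link and follows one route for each variable and each clause. Since a circuit visits no tree twice, a negative circuit exists exactly when the formula is satisfiable.

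Realize each tree edge by an arc with capacity 2, flow 1, left slope 2 and right slope $-2$. Realize each link by a linear arc with capacity 1 and flow 0. Define the supplies from this flow. The free arcs form a forest, so the flow is a vertex, and $h\le3c$. The first claim follows from Theorem 1. The second follows from the sparsification lemma [8]. □

### B. A bound below $2^{m_1}$ without (T)

**Theorem 4.** *For some absolute $\varepsilon>0$, there is a randomized test for every feasible point with running time $O(m+k^3+(2-\varepsilon)^{m_1})$.*

The proof uses random restrictions of decision lists, an idea we take from [18]. We make no attempt to optimize $\varepsilon$. The notation below is local to this appendix.

*Proof.* **Reformulation.** Apply Lemma 3 and contract the edges of length zero. Then $\kappa\le m_1$ tree edges remain. Reject if the links alone contain a negative cycle.

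Call the two directions of a tree edge its *literals*. A set of literals is *consistent* if it contains at most one literal of each edge. It is an *assignment* if it contains exactly one.

Form a digraph on the literals. The arc from $(a,b)$ to $(a',b')$ has weight $-\ell(a,b)$ plus the least weight of a possibly empty walk of links from $b$ to $a'$. The arc is absent if there is no such walk.

A negative circuit gives a consistent negative closed walk in this digraph. The converse follows from Property 1, using a shift with $\pi(b)-\pi(a)=\ell(a,b)$ for each literal $(a,b)$ of the walk. We reject only on finding such a walk. We may assume that one exists and that $\kappa$ is large.

Let $L$ be the least number of arcs in such a walk. Every such walk with $L$ arcs is a simple cycle. Fix one, and an assignment $\sigma$ containing it. If $L\le0.999\kappa$, then applying the Bellman–Ford algorithm to $O(2^{0.999\kappa})$ random assignments succeeds with probability at least $2/3$.

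**Seven blocks.** Suppose that $L>0.999\kappa$. Put
$$r=\lfloor L/7\rfloor-1,\qquad d=\lfloor2^{-4410}\kappa\rfloor,\qquad s=200d.$$
For large $\kappa$, we have $r-s\ge0.1425\kappa$ and $(\kappa-s)/s\ge2^{4400}$.

Remove from the cycle seven nonadjacent blocks of $r$ consecutive vertices. At most 13 vertices remain, which we call the *frame*. The algorithm tries all the polynomially many choices of $r$, the frame and its seven gaps.

For a consistent set $W$, let $X_j(W)$ be the cheapest sequence of exactly $r$ literals of $W$ that fills gap $j$, if one exists. Repetitions are allowed, and ties are broken lexicographically. This sequence is computable in polynomial time.

Replacing each block by $X_j:=X_j(\sigma)$ gives a consistent negative closed walk with $L$ arcs, and hence a simple cycle. The sets $S_j$ of edges used by the $X_j$ therefore have size $r$, are disjoint, and avoid the frame. Also,
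$$X_j\subseteq W\subseteq W'\text{ and }X_j(W')=X_j\quad\Longrightarrow\quad X_j(W)=X_j.\tag{B.1}$$

A *sample* is a tuple of sets $R_i\subseteq S_i$ of size $s$, for $i=1,\dots,7$. Write $R_{-j}=\bigcup_{i\ne j}R_i$. For $D\subseteq R_{-j}$, let $W_j(D)$ consist of the literals of $\sigma$ outside $R_{-j}$ and the literals opposite to $\sigma$ on $D$. By (B.1), the family
$$\mathcal D_j=\{D\subseteq R_{-j}:X_j(W_j(D))=X_j\}$$
contains $\emptyset$ and is closed under taking subsets. Call the sample *tight at $j$* if $|\mathcal D_j|\le2^{4.6s}$.

**Case 1: at least half of the samples are tight at some $j$.** For one value of $j$, at least $1/14$ of the samples are tight. The algorithm tries all seven values.

Choose a uniformly random set $Q$ of $6s$ edges. For each assignment $W_0$ of the edges outside $Q$, assign the edges of $Q$ one at a time. Keep only the extensions $W$ with $X_j(W)=X_j(W_0)$. Abandon $W_0$ if $X_j(W_0)$ does not exist, or if more than $2^{4.6s}$ extensions survive at some stage. Test every surviving full assignment for a negative cycle. One trial costs $2^{\kappa-1.4s}\kappa^{O(1)}$.

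Suppose that $Q=R_{-j}$ for a tight sample and that $W_0\subseteq\sigma$. At each stage, a surviving extension is determined by the set $D$ on which it differs from $\sigma$, and $D\in\mathcal D_j$ by (B.1). So $W_0$ is not abandoned, and $\sigma$ survives. The probability of choosing such a $Q$ is at least
$$\frac{\binom rs^6}{14\binom\kappa{6s}}\ \ge\ \frac{(6s)!}{14\,(s!)^6}\Big(\frac{r-s}{\kappa}\Big)^{6s}\ \ge\ \frac{0.855^{6s}}{14(6s+1)^5}\ \ge\ \frac{2^{-1.36s}}{14(6s+1)^5}.$$
Repetition gives success probability at least $2/3$ in time $2^{\kappa-0.04s}\kappa^{O(1)}$.

**Case 2: more than half of the samples are tight nowhere.** Take such a sample. For $i\ne j$, write $|\mathcal D_j\cap2^{R_i}|=2^{s-\delta_{ji}}$. Since $\mathcal D_j$ is closed under subsets, its size is at most the product of these six numbers. Hence $\sum_{i\ne j}\delta_{ji}<1.4s$ for every $j$.

By averaging, there are an index $i$ and a set $J$ of four other indices with $\sum_{j\in J}\delta_{ji}<14s/15$. Kleitman's inequality [19] states that the density of an intersection of families closed under subsets is at least the product of their densities. Thus more than $2^{s/15}$ subsets of $R_i$ belong to every $\mathcal D_j$ with $j\in J$. As $\sum_{a\le d}\binom sa\le2^{0.046s}$, one of them, say $D$, has size exactly $d$.

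There are 105 choices of $(i,J)$, so one choice works for at least $1/210$ of all samples. The algorithm tries all of them. For every edge set $U$ with $|U|\le0.43\kappa$, it first tabulates the cheapest way to fill the three gaps outside $J$ using distinct edges of $U$. Subset dynamic programming does this in $O(2^{0.99\kappa})$ operations.

In one trial, choose an assignment $\sigma'$ and edge sets $Q_1,\dots,Q_7$ uniformly and independently, with $|Q_i|=s-d$ and all other sizes $s$. For each $j\in J$, fill gap $j$ with $X_j(W)$, where $W$ is the part of $\sigma'$ outside $\bigcup_{l\ne j}Q_l$. Let $U$ consist of the edges used neither by these fillings nor by the frame. If $U$ is in the table, fill the other gaps from it, and check whether the resulting walk is consistent and negative.

The trial succeeds if, for one of the above samples, $Q_i=R_i\setminus D$, $Q_l=R_l$ for $l\ne i$, and $\sigma'$ is $\sigma$ reversed on $D$. Indeed, then $W=W_j(D)$, so the four fillings are the $X_j$. Moreover, $|U|\le\kappa-4r\le0.43\kappa$, and $U$ contains the other three sets $S_l$.

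Such an outcome determines $D$, and hence the sample. The success probability is therefore at least
$$\frac{\binom rs^7}{210\cdot2^\kappa\binom\kappa s^6\binom\kappa{s-d}}\ \ge\ \frac{2^{-\kappa}}{210}\,8^{-7s}\Big(\frac{\kappa-s}{s}\Big)^d\ \ge\ \frac{2^{s-\kappa}}{210}.$$
So $O(2^{\kappa-s})$ trials, each of polynomial cost, suffice.

The test runs the procedure for short cycles and the procedures of both cases. Since $s=\Omega(\kappa)$, their total time is $O((2-\varepsilon)^\kappa)$ for some absolute $\varepsilon>0$. □
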